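\documentclass[reqno,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Hy}{\mathbb H}
\newcommand{\FL}{\mathcal F_L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Explicit Nonexpansive Forward Operators in Negative Curvature: a Baillon--Haddad Theorem for Hyperbolic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
By the Baillon--Haddad theorem, a short gradient step on a smooth convex function is a nonexpansive map of Euclidean space. In negative curvature one usually turns to the implicit proximal mapping to obtain this property. We show that an explicit step is enough. On every Hadamard manifold of pinched negative curvature, a closed formula using two first-order oracle calls is nonexpansive for all $L$-smooth geodesically convex functions, and its fixed points are exactly the minimizers. Its step size depends only on $L$ and the pinching ratio. The number two is optimal: no rule with one call has these properties. We also construct such an operator with finitely many calls on every symmetric Hadamard manifold. On products of hyperbolic planes and on positive definite matrices, we prove that intrinsic continuous rules need a number of calls that grows with the rank. As applications we obtain an explicit hyperbolic Halpern optimizer and, for its stochastic version, the Euclidean stability and generalization bounds.

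\medskip
\noindent\textbf{Keywords:} Hadamard Manifolds, Nonexpansive Mappings, Baillon--Haddad Theorem, Symmetric Spaces, Halpern Iterates, Hyperbolic Optimization.

\medskip
\noindent\textbf{Mathematics Subject Classification (2020):} 47H09, 90C25, 53C35, 65L20.

\section{Introduction}

Hyperbolic spaces are a standard home for hierarchical data \cite{ganea}, and models on them are commonly trained by Riemannian gradient methods \cite{bonnabel}. Much of the corresponding Euclidean theory rests on one fact: for a convex function with $L$-Lipschitz gradient, $I-\eta\nabla f$ is nonexpansive when $0<\eta\le 2/L$ \cite{BH}. This fact turns fixed-point iterations into optimizers, gives $1$-Lipschitz network layers, and yields generalization bounds for stochastic gradient descent \cite{HRS}.

Foglia and Colao \cite{FC} set out to transfer Halpern-type gradient methods to hyperbolic space. They proved the required asymptotic regularity bounds in $CAT(0)$ spaces, but found that the Riemannian gradient step can expand distances on $\Hy^2$. They concluded that the proximal mapping is the appropriate nonexpansive operator in this geometry, and their optimizer therefore solves a minimization problem at every step. This leads to the following question.

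\begin{quote}
\emph{Can finitely many evaluations of a smooth convex function and its gradient produce a nonexpansive map whose fixed points are the minimizers? If so, how many are needed?}
\end{quote}

On hyperbolic space the answer is two. Let $g=\nabla f(x)$ and $y=\exp_x(-\theta g)$, and let $h\in T_xX$ be the parallel transport of $\nabla f(y)$ along $[y,x]$. Our operator is
\begin{equation}\label{eq:F}
F(x)=\exp_x\Big(-\eta\,e^{\sigma}\,\frac{g+h}{2}\Big),
\qquad
\sigma=\theta\big(f(x)-f(y)\big)-\tfrac12 d(x,y)^2 .
\end{equation}
Negative curvature spreads geodesics apart, but it enters the transport of the second gradient with the opposite sign. When $\theta$ is large compared with $\eta$, the second effect dominates in the directions transverse to $g$. The factor $e^\sigma$ controls the remaining direction.

The table gives the least number of oracle calls for several classes of spaces. Here $\mathbb P_m$ denotes the positive definite $m\times m$ matrices with the affine-invariant metric. The last row concerns rules that commute with isometries and depend continuously on $f$, as both of our constructions do.
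\begin{center}
\begin{tabular}{lll}
\hline
Space & Calls & Reference\\
\hline
Euclidean space & $1$ & \cite{BH}\\
Pinched negative curvature & exactly $2$ & Theorems \ref{thm:two}, \ref{thm:one}\\
Symmetric Hadamard, dimension $n$ & at most $2^n$ & Theorem \ref{thm:sym}\\
$(\Hy^2)^\ell$ and $\mathbb P_{2\ell}$ & at least $\ell+1$ & Theorem \ref{thm:rank}\\
\hline
\end{tabular}
\end{center}

Section~\ref{sec:prelim} collects the geometric tools. Section~\ref{sec:known} discusses earlier work and fixes the oracle model. The four theorems are proved in Section~\ref{sec:main} and applied to Halpern-type optimizers in Section~\ref{sec:opt}. Section~\ref{sec:end} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Throughout, $X$ is a Hadamard manifold of dimension $n\ge2$ with sectional curvature in $[-\kappa,0]$, where $\kappa>0$. We call $X$ \emph{pinched} if its curvature lies in $[-\kappa,-1]$. Any negative upper bound can be brought to $-1$ by rescaling.

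We use standard comparison geometry freely (see \cite{BrH}). In particular, $\log_x=\exp_x^{-1}$ is nonexpansive, and $1\le\Hess(r^2/2)\le1+\sqrt\kappa\,r$ for the distance $r$ to a point. The point at fraction $t$ of the segment $[x,y]$ is written $(1-t)x\oplus ty$.

Our sign convention is that $\ip{R(a,b)b}{a}/|a\wedge b|^2$ is the sectional curvature. We need the Berger-type bound
\begin{equation}\label{eq:berger}
|\ip{R(a,b)c}{e}|\le\tfrac43\kappa\,|a\wedge b|\,|c\wedge e|.
\end{equation}
To see it, put $B(a,e;b,c)=\frac12\ip{R(a,b)c+R(a,c)b}{e}$. This form is symmetric in each of its two pairs, so $|B|\le\kappa$ on unit vectors. The Bianchi identity gives $\ip{R(a,b)c}{e}=\frac23\big(B(a,e;b,c)-B(b,e;a,c)\big)$.

For a vector field $A$ and $u\in T_xX$, let $A(x,u)\in T_xX$ be the parallel transport of $A(\exp_xu)$ along the geodesic back to $x$.

\begin{definition}
The class $\FL$ consists of the geodesically convex $C^1$ functions with $|\nabla f(x,u)-\nabla f(x)|\le L|u|$ for all $x,u$. A vector field $A$ is \emph{$1/L$-cocoercive} if
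\begin{equation}\label{eq:coco}
|A(x,u)-A(x)|^2\le L\ip{A(x,u)-A(x)}{u}\qquad\text{for all }x,u.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:coco}
If $f\in\FL$, then $\nabla f$ is $1/L$-cocoercive.
\end{lemma}

\begin{proof}
Outside a null set, $\Hess f$ exists and is symmetric with eigenvalues in $[0,L]$. Fix $x$. For almost every $u$, the geodesic $t\mapsto\exp_x(tu)$ avoids this set at almost all times. Then $\nabla f(x,u)-\nabla f(x)=Hu$, where $H$ is an average of transported Hessians, and $H^2\le LH$. The remaining $u$ follow by continuity.
\end{proof}

On $\Hy^n$, Criscitiello and Boumal \cite{CB} showed by a holonomy argument that a Lipschitz gradient is bounded. We need a version for variable curvature.

\begin{lemma}\label{lem:grad}
If $X$ is pinched and $f\in\FL$, then $|\nabla f|\le5L$.
\end{lemma}

\begin{proof}
Suppose $g=\nabla f(x)\neq0$ and take a unit vector $e\perp g$. Let $a,b$ be the points $\exp_x(g/|g|\pm\sqrt3\,e)$, and let $m$ be their midpoint. Convexity gives $f(a),f(b)\ge f(x)+|g|$. Since $d(a,b)\le4$, smoothness gives $f(m)\ge f(x)+|g|-2L$.

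The segments $[x,a]$ and $[x,b]$ have length $2$ and meet at angle $2\pi/3$. Comparison with $\Hy^2$ yields
\[
\cosh^2\frac{d(a,b)}2\ge\frac34\cosh^22,\qquad
\cosh d(x,m)\le\frac{\cosh2}{\cosh(d(a,b)/2)}\le\frac2{\sqrt3}.
\]
Hence $d(x,m)\le0.55$ and $f(m)\le f(x)+0.55|g|+0.16L$. It follows that $0.45|g|\le2.16L$.
\end{proof}

We next record how the exponential map and parallel transport vary. Let $x(s)$ be a smooth curve with velocity $J$, and let $u(s)$ be a locally Lipschitz field along it. Dots denote covariant derivatives in $s$, which exist for almost every $s$. For fixed $s$, identify the tangent spaces along $t\mapsto\exp_x(tu)$ with $T_xX$ by parallel transport, and let $R_t$ be the curvature tensor at time $t$. The velocity of $\exp_{x(s)}u(s)$ is $Y(1)$, where
\begin{equation}\label{eq:jacobi}
Y''=-R_t(Y,u)u,\qquad Y(0)=J,\qquad Y'(0)=\dot u .
\end{equation}

\begin{lemma}\label{lem:var}
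Let $A$ be $1/L$-cocoercive and $h(s)=A(x(s),u(s))$. For almost every $s$,
\begin{equation}\label{eq:hdot}
\dot h=k+Q,\qquad Q=\int_0^1R_t(Y(t),u)h\,dt,\qquad |k|^2\le L\ip{k}{Y(1)}.
\end{equation}
Moreover, $Y(t)-J-t\dot u$ is orthogonal to $u$. If $\kappa|u|^2\le\frac14$, then for $t\in[0,1]$
\begin{align}
|Y(t)-J|&\le\tfrac76|\dot u|+\tfrac23\kappa|u|\,|u\wedge J|,\label{eq:Y1}\\
|Y(1)|^2&\le|J|^2+2\ip{J}{\dot u}+2|\dot u|^2+3\kappa|u\wedge J|^2.\label{eq:Y2}
\end{align}
\end{lemma}

\begin{proof}
Let $k$ be the covariant derivative of $A$ along $s\mapsto\exp_{x(s)}u(s)$. The inequality for $k$ is the limit of \eqref{eq:coco} along this curve. Extend $h$ to a field that is parallel in $t$. Then $D_tD_sh=R_t(u,Y)h$, and integration in $t$ gives the identity in \eqref{eq:hdot}. This computation is valid for Lipschitz data by the chain rule, since parallel transport is a smooth function of $(x,u,h)$.

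The field $E=Y-J-t\dot u$ has zero initial data and $E''\perp u$, so $E\perp u$. If $u=0$, then $E=0$ and the estimates are clear. Otherwise put $M=|u\wedge J|/|u|+|\dot u|$, which bounds the component of $J+t\dot u$ orthogonal to $u$. Then $|E''|\le\kappa|u|^2(M+|E|)$, and therefore
\[
\max|E|\le\tfrac47\kappa|u|^2M\le M/7.
\]
This implies \eqref{eq:Y1}. It also gives $|Y(1)|^2\le|J+\dot u|^2+\frac32\kappa|u|^2M^2$, which implies \eqref{eq:Y2}.
\end{proof}

\section{Forward operators and proximal mappings}\label{sec:known}

In Hilbert space, the Baillon--Haddad theorem has multi-stage counterparts. Dahlquist and Jeltsch \cite{DJ} studied explicit Runge--Kutta methods that are nonexpansive for cocoercive fields, and Sanz-Serna and Zygalakis \cite{SZ} treated convex gradient systems. In Hadamard spaces the proximal mapping is always nonexpansive \cite{bacak}, as is the implicit Euler step for monotone fields on Hadamard manifolds \cite{ACCOT}.

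The results known to us for explicit steps in curved spaces restrict the objective. Ghirardelli, Owren and Celledoni \cite{GOC} obtain step-size conditions for the Euler step in constant curvature. In negative curvature they require a bounded inverse of the covariant derivative of the field, at least transversally to the field. Murari et al.\ \cite{murari} prove nonexpansivity for potentials that are convex increasing functions of a Busemann function, and they leave general $L$-smooth convex potentials open. The counterexample in \cite{FC} has an unbounded Hessian, so it does not decide this case.

We follow \cite{ACCOT,GOC} in testing nonexpansivity with Jacobi fields. The transported second gradient in \eqref{eq:F} also appears in the Riemannian extragradient method \cite{hu}, and averaging two slopes goes back to Heun. The recent lower bounds of \cite{cris,wu} count the calls needed to minimize a function. Here we count the calls needed for a single nonexpansive step.

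\subsection{The oracle model}

\begin{definition}
A \emph{forward rule with $N$ calls} is a deterministic procedure that receives $x\in X$, queries $(f,\nabla f)$ at $N$ successive points, and returns a point $F_f(x)$. Each query point, and the output, may depend in any way on $X$, $L$, $x$ and the previous answers. The rule is
\begin{itemize}
\item \emph{admissible} if $F_f$ is nonexpansive and $\Fix F_f=\argmin f$ for every $f\in\FL$ that has a minimizer;
\item \emph{intrinsic} if, for each isometry $\tau$, replacing $(f,x)$ by $(f\circ\tau^{-1},\tau x)$ moves all query points and the output by $\tau$;
\item \emph{continuous} if, for each $x$, the map $f\mapsto F_f(x)$ is continuous on $\FL$ for $C^1$ convergence on compact sets.
\end{itemize}
\end{definition}

\section{Main results}\label{sec:main}

We first settle the pinched case and then turn to symmetric spaces, where flat and negatively curved planes occur together.

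\subsection{A Baillon--Haddad Theorem with Two Oracle Calls}

\begin{theorem}\label{thm:two}
Let $X$ have curvature in $[-\kappa,-1]$, let $f\in\FL$, and let
\[
0<\theta\le\frac1{10\kappa L},\qquad 0<\eta\le\frac{\theta}{10\kappa}.
\]
Then the operator $F$ in \eqref{eq:F} is nonexpansive on $X$, and
\begin{equation}\label{eq:disp}
0.9\,\eta\,|\nabla f(x)|\le d(x,F(x))\le1.2\,\eta\,|\nabla f(x)|\qquad(x\in X).
\end{equation}
In particular, $\Fix F=\argmin f$. If $\eta<\theta/(10\kappa)$, then $F$ is averaged: $F=(1-\lambda)I\oplus\lambda T$ with $T$ nonexpansive and $\lambda=10\kappa\eta/\theta$.
\end{theorem}

Replacing $(f,\theta,\eta)$ by $(f/L,L\theta,L\eta)$, we may assume $L=1$. Then $\theta\le\kappa\theta\le\frac1{10}$, and $|g|,|h|\le5$ by Lemma~\ref{lem:grad}. Thus $u=-\theta g$ satisfies $\kappa|u|\le\frac12$ and $\kappa|u|^2\le\frac14$.

Put $\delta=|h-g|$. Lemma~\ref{lem:coco} gives $\delta^2\le\theta\ip{g-h}{g}$, so
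\begin{equation}\label{eq:decrease}
\delta\le\theta|g|,\qquad \theta\big(|g|^2-|h|^2\big)\ge(2-\theta)\delta^2 .
\end{equation}
Also $\theta(1-\theta/2)|g|^2\le f(x)-f(y)\le\theta|g|^2$, whence
\begin{equation}\label{eq:sigma}
0\le\sigma\le\tfrac12\theta^2|g|^2\le\tfrac18 .
\end{equation}

Now let $x=x(s)$ move along a geodesic with unit velocity $J$. Take $Y,k,Q$ from Lemma~\ref{lem:var}, and set
\[
p=|\dot g|,\qquad q=|k|,\qquad a=|g\wedge J|,\qquad b=|h\wedge J| .
\]
The derivative of $e^\sigma(g+h)$ is $e^\sigma W$, where $W=\dot g+\dot h+\dot\sigma(g+h)$. The theorem rests on the following strengthened form of cocoercivity.

\begin{lemma}\label{lem:key}
Let $\Phi=\frac12(p^2+q^2+\delta^2)+\frac\theta4(a^2+b^2)$. For almost every $s$,
\[
\ip{W}{J}\ge\Phi\qquad\text{and}\qquad|W|^2\le4\Phi/\theta .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:Y1},
\begin{equation}\label{eq:rho}
\rho:=\max_{t\in[0,1]}|Y(t)-J|\le\tfrac13\theta(a+4p).
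\end{equation}
We bound the terms of $\ip WJ$ in turn. Cocoercivity gives
\begin{equation}\label{eq:t1}
\ip{\dot g}{J}\ge p^2,\qquad \ip kJ\ge q^2-q\rho .
\end{equation}

The symmetric form $K(v,w)=-\int_0^1\ip{R_t(J,v)w}{J}\,dt$ satisfies $|v\wedge J|^2\le K(v,v)\le\kappa|v|^2$. By polarization, $2K(g,h)\ge a^2+b^2-\kappa\delta^2$. Writing $Y=J+(Y-J)$ in $Q$ and using \eqref{eq:berger}, we get
\begin{equation}\label{eq:t2}
\ip QJ\ge\theta K(g,h)-\tfrac43\kappa|u|\rho b
\ge\tfrac\theta2\big(a^2+b^2-\kappa\delta^2\big)-\tfrac23\rho b .
\end{equation}

The orthogonality in Lemma~\ref{lem:var} gives $\ip g{Y(1)}=\ip gJ-\theta\ip g{\dot g}$. Therefore
\begin{equation}\label{eq:sdot}
\dot\sigma=\theta\big(\ip gJ-\ip h{Y(1)}\big)-\theta^2\ip g{\dot g}=\theta\ip{g-h}{Y(1)} .
\end{equation}
Next, $\ip{g-h}J\ip{g+h}J=|g|^2-|h|^2-a^2+b^2$ and $|a-b|\le\delta$. Using \eqref{eq:decrease} and $\theta|g+h|\le1$, we obtain
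\begin{equation}\label{eq:t3}
\dot\sigma\ip{g+h}J\ge(2-\theta)\delta^2-\theta\delta(a+b)-\delta\rho .
\end{equation}

Adding \eqref{eq:t1}, \eqref{eq:t2} and \eqref{eq:t3} gives
\[
\ip WJ\ge p^2+q^2+1.85\,\delta^2+\tfrac\theta2(a^2+b^2)-(q+\delta)\rho-\tfrac23\rho b-\theta\delta(a+b).
\]
By \eqref{eq:rho}, Young's inequality and $\theta\le\frac1{10}$,
\begin{align*}
(q+\delta)\rho&\le\tfrac12(q^2+\delta^2)+\rho^2\le\tfrac12(q^2+\delta^2)+\tfrac1{45}\theta a^2+0.04\,p^2,\\
\tfrac23\rho b&\le\tfrac29\theta ab+\tfrac89\theta pb\le\tfrac19\theta a^2+\tfrac16\theta b^2+0.36\,p^2,\\
\theta\delta(a+b)&\le\tfrac1{12}\theta(a^2+b^2)+0.6\,\delta^2 .
\end{align*}
After subtraction, the coefficients of $p^2,q^2,\delta^2,\theta a^2,\theta b^2$ are $\frac35,\frac12,\frac34,\frac{17}{60},\frac14$. This proves the first inequality.

Since $p\le1$ and $a\le5$, we have $\rho\le0.3$, and \eqref{eq:sdot} gives $|\dot\sigma|\,|g+h|\le1.3\,\delta$. By \eqref{eq:berger} and \eqref{eq:rho},
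\[
|Q|\le\tfrac43\kappa|h|\,\theta(a+5\rho)\le\tfrac23(a+5\rho)\le\tfrac19(7a+4p).
\]
Hence $|W|\le\frac32(p+q+\delta)+\frac79a$. The Cauchy--Schwarz inequality now gives $|W|^2\le\big(\frac{27}2+\frac{196}{81\theta}\big)\Phi\le4\Phi/\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Put $\bar\eta=\eta e^\sigma/2$ and $v=-\bar\eta(g+h)$, so that $F(x)=\exp_xv$ and $\dot v=-\bar\eta W$. By \eqref{eq:sigma}, $\bar\eta\le\theta/(16\kappa)$. In particular, $\kappa|v|^2\le\frac14$. Furthermore,
\[
|v\wedge J|^2\le\bar\eta^2(a+b)^2\le8\bar\eta^2\Phi/\theta .
\]
Apply \eqref{eq:Y2} to $v$ and use Lemma~\ref{lem:key}. Since $\kappa\ge1$,
\[
\Big|\frac{d}{ds}F(x(s))\Big|^2
\le1-2\bar\eta\Phi+(8+24\kappa)\frac{\bar\eta^2\Phi}{\theta}
\le1-2\bar\eta\Phi\Big(1-\frac{16\kappa\bar\eta}{\theta}\Big)\le1 .
\]
The map $F$ is locally Lipschitz, so integration along geodesics shows that it is nonexpansive.

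By \eqref{eq:decrease}, $0.95|g|\le\frac12|g+h|\le|g|$. Together with \eqref{eq:sigma}, this gives \eqref{eq:disp}. For the last assertion, let $T$ be the operator \eqref{eq:F} with step size $\theta/(10\kappa)$.
\end{proof}

\begin{remark}\label{rem:local}
The proof is local. Suppose that $f$ is convex with locally Lipschitz gradient, and let $B$ be a ball centered at a minimizer. Choose $L$ so that $\nabla f$ is $L$-Lipschitz and bounded by $5L$ on the $1$-neighborhood of $B$. Then $F$ is a nonexpansive self-map of $B$. This covers squared distances and the counterexample of \cite{FC}.
\end{remark}

\subsection{One Oracle Call Is Never Enough}

\begin{theorem}\label{thm:one}
If $X$ is pinched, there is no admissible forward rule with one call.
\end{theorem}

The rule is not assumed to be intrinsic, continuous or even measurable. Thus no choice of retraction, clipping or step size based on $x$, $f(x)$ and $\nabla f(x)$ can repair the gradient step.

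We need functions with prescribed local behavior. The next two lemmas do not use pinching. Call a smooth function $f$ a \emph{test function} if it tends to $+\infty$ at infinity and satisfies
\[
0\le\Hess f<L\qquad\text{and}\qquad\sqrt\kappa\,|\nabla f|<L
\]
at every point. Call it \emph{strict} if also $\Hess f>0$ everywhere. Test functions belong to $\FL$ and have minimizers. By Hessian comparison, the functions
\begin{equation}\label{eq:radial}
c+\mu\sqrt{1+d(\cdot,z)^2},\qquad\mu=\frac{L}{2\sqrt{1+\kappa}},
\end{equation}
are strict test functions. At any given point they realize every value together with every gradient of norm less than $\mu$.

\begin{lemma}\label{lem:glue}
Let $f$ be a strict test function and let $x_1,\dots,x_m$ be distinct. Let $\varphi_i$ be smooth near $x_i$, with $0\le\Hess\varphi_i<L$ and with the same value and gradient at $x_i$ as $f$. Then some test function coincides with $\varphi_i$ near $x_i$ for every $i$.
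\end{lemma}

\begin{proof}
Our modifications will have small supports and be small in $C^1$. It is therefore enough to treat one point $x$ and to check the Hessian. Write $\varphi$ for the given function and $r=d(\cdot,x)$.

Fix a smooth convex function $\psi$ on $[0,\infty)$ with $\psi=1$ near $0$ and $\psi(t)=t$ for $t\ge2$. On $\{r^2\le2\delta\}$, the Hessian of $\delta\psi(r^2/\delta)$ lies between $0$ and a constant $C_0$ independent of $\delta\in(0,\frac12]$. Choose $\varepsilon>0$ with $\Hess\varphi(x)+(C_0+2)\varepsilon<L$, and put $\varphi^+=\varphi+\varepsilon r^2$.

Let $\chi=\chi_0\big(\log(r_0/r)/M\big)$, where $\chi_0:\R\to[0,1]$ is smooth, equals $0$ on $(-\infty,0]$ and equals $1$ on $[1,\infty)$. Then $r|\nabla\chi|+r^2|\Hess\chi|=O(1/M)$, uniformly in $r_0\le1$. Since $\varphi^+-f$ and its gradient vanish at $x$, the function $f_1=f+\chi(\varphi^+-f)$ satisfies
\[
\Hess f_1=(1-\chi)\Hess f+\chi\Hess\varphi^++O(1/M).
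\]
For small $r_0$ and large $M$, it is a strict test function equal to $\varphi^+$ on a ball $B$ about $x$.

Fix a smooth function $\beta$, supported in $B$ and equal to $1$ near $x$, and put
\[
f_2=f_1+\varepsilon\big(\delta\psi(r^2/\delta)-r^2-\delta\beta\big).
\]
Let $\delta$ be small. On $\{r^2\le2\delta\}$, the Hessian of $f_2$ lies between $\Hess\varphi$ and $\Hess\varphi+C_0\varepsilon$. Elsewhere $f_2=f_1-\varepsilon\delta\beta$, whose Hessian lies strictly between $0$ and $L$. Finally, $f_2=\varphi$ near $x$.
\end{proof}

\begin{lemma}\label{lem:jets}
Let $\gamma$ be a unit-speed geodesic, $c$ a smooth function of its parameter, and $\xi$ a smooth field along it. Suppose that
\begin{equation}\label{eq:compatible}
\dot c=\ip\xi{\dot\gamma},\qquad|\dot\xi|^2<L\ip{\dot\xi}{\dot\gamma}.
\end{equation}
Near each point $\gamma(s_0)$ there is a smooth function $\varphi$ with $0<\Hess\varphi<L$, $\varphi(\gamma(s))=c(s)$ and $\nabla\varphi(\gamma(s))=\xi(s)$.
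\end{lemma}

\begin{proof}
At $s_0$, the vector $w=\dot\xi-\frac L2\dot\gamma$ has norm less than $L/2$. Choose a symmetric orthogonal map $S$ with $|w|S\dot\gamma=w$. Then $H=\frac L2I+|w|S$ satisfies $0<H<L$ and $H\dot\gamma=\dot\xi$.

In Fermi coordinates $(s,\nu)$ about $\gamma$, set $\varphi=c(s)+\ip{\xi(s)}\nu+\frac12\ip{H\nu}\nu$, with $H$ extended by parallel transport. This function has the required values and gradients along $\gamma$. Its Hessian at $\gamma(s_0)$ sends $\dot\gamma$ to $\dot\xi$ and has the same normal block as $H$, so it equals $H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Suppose such a rule exists. It must query at $x$. Indeed, if it queried at $z\ne x$, it could not distinguish a function \eqref{eq:radial} centered at $z$ from a constant. Hence $F_f(x)=\Theta(x,f(x),\nabla f(x))$ for some map $\Theta$.

\emph{Step 1: the output lies in a cone.} We claim that there is $\mu_0\in(0,\mu)$ such that, whenever $0<|\xi|\le\mu_0$, the vector $v=\log_x\Theta(x,c,\xi)$ satisfies
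\begin{equation}\label{eq:cone}
|v-e|\le|e|\qquad\text{for all $e$ with }|e|\le2\text{ and }\ip e{-\xi/|\xi|}\ge\tfrac12 .
\end{equation}
Put $z=\exp_xe$, $t=1/(2+6\sqrt\kappa)$ and $m=\exp_x(-t\xi/|\xi|)$. Along $[x,m]$, the function $\frac12d(\cdot,z)^2$ has initial slope at most $-\frac12$ and second derivative at most $1+3\sqrt\kappa$. Its slope at $m$ is therefore nonpositive. Thus $\ip{\log_mz}{\log_mx}\le0$, and $m$ is the point of $[m,z]$ nearest to $x$.

The Moreau envelope of $d(\cdot,[m,z])$ with parameter $t$ is convex and $\sqrt\kappa\coth(\sqrt\kappa\,t)$-smooth \cite[Lemma 10]{CB}. It is minimized at $z$ and has gradient $\xi/|\xi|$ at $x$. Multiply it by $|\xi|$ and add a constant. If $\mu_0$ is small in terms of $L$ and $\kappa$, we obtain a member of $\FL$ with data $(c,\xi)$ at $x$ and with $z$ as a minimizer. Admissibility gives $d(\Theta(x,c,\xi),z)\le d(x,z)$. Applying $\log_x$ proves \eqref{eq:cone}.

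\emph{Step 2: sliding the data along a geodesic.} Let $\gamma:\R\to X$ be a unit-speed geodesic and $\nu$ a parallel unit normal field. For small $\varepsilon>0$ and $|s|\le\varepsilon^{-1/2}$, put
\[
z_\varepsilon(s)=\Theta\big(\gamma(s),\ \tfrac12\varepsilon s^2,\ \tfrac12\mu_0\nu+\varepsilon s\dot\gamma\big).
\]
These data satisfy \eqref{eq:compatible}. By Lemmas~\ref{lem:jets} and~\ref{lem:glue}, a single test function realizes them for all $s$ near any given $s_0$. Hence $z_\varepsilon$ is $1$-Lipschitz. The point $z_\varepsilon(0)$ is independent of $\varepsilon$, and it differs from $\gamma(0)$ because the gradient there is nonzero.

By the Arzel\`a--Ascoli theorem, along a sequence $\varepsilon\to0$ the curves converge to a $1$-Lipschitz curve $z:\R\to X$ with $z(0)\ne\gamma(0)$. Let $v(s)=\log_{\gamma(s)}z(s)$. Using \eqref{eq:cone} with $e=-\nu\pm\dot\gamma$ and passing to the limit, we find
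\[
|v|^2+2|\ip v{\dot\gamma}|\le-2\ip v\nu .
\]
So $|v|\le2$, and the distance from $v$ to the line $\R\dot\gamma$ is at least $|v|/\sqrt2$. Consequently, $r(s):=d(z(s),\gamma(\R))\ge|v(s)|/\sqrt2$.

\emph{Step 3: the contradiction.} Let $\gamma(s+\lambda(s))$ be the projection of $z(s)$ onto $\gamma$. Then $\lambda$ is Lipschitz and $|\lambda|\le|v|\le2$. In curvature at most $-1$, Jacobi field comparison shows that this projection contracts speeds by a factor of at least $\cosh r$ at distance $r$. Hence, for an absolute constant $c_0>0$ and almost every $s$,
\[
\dot\lambda\le\frac1{\cosh r}-1\le-c_0|v|^2\le-c_0\lambda^2 .
\]
Since $\lambda$ is bounded, it follows that $\lambda$ is monotone and square integrable on $\R$. Thus $\lambda\equiv0$, and then $v\equiv0$. This contradicts $z(0)\neq\gamma(0)$.
\end{proof}

\subsection{Finitely Many Calls Suffice on Symmetric Spaces}

In higher rank, the form $K$ in \eqref{eq:t2} can have a kernel of dimension greater than one, and the preceding argument no longer applies. We use a different construction, which needs no function values.

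\begin{theorem}\label{thm:sym}
Let $X$ be a symmetric Hadamard manifold of dimension $n$, and put $N=2^n$. There are a constant $c_X>0$ and a procedure with the following property. Given $x$ and a $1/L$-cocoercive field $A$, the procedure successively chooses $u_1=0,u_2,\dots,u_N\in T_xX$ and evaluates $g_i=A(x,u_i)$, each choice depending only on the earlier evaluations. For $0<\eta\le c_X/L$, the map
\[
F(x)=\exp_x\Big(-\frac\eta N\sum_{i=1}^Ng_i\Big)
\]
is nonexpansive and satisfies \eqref{eq:disp} with $A$ in place of $\nabla f$. In particular, $X$ carries an admissible, intrinsic and continuous forward rule with $2^n$ calls.
\end{theorem}

The points are chosen by a lemma of linear algebra. Its property (b) is a data-dependent relative of the algebraic stability condition for Runge--Kutta methods \cite{BB}. We use the Frobenius norm, and write $\sym M=\frac12(M+M^T)$ and $|M|=(M^TM)^{1/2}$.

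\begin{lemma}\label{lem:doubling}
There are a constant $C=C(n)$ and a procedure that evaluates any $\varepsilon$-Lipschitz map $\mathcal G:\R^n\to\R^n$, $\varepsilon\le1$, at successive points $v_1=0,v_2,\dots,v_{2^n}$, so that the matrices $V$ and $G$ with columns $v_i$ and $\mathcal G(v_i)$ satisfy:
\begin{itemize}
\item[(a)] $V=G\alpha$ for a matrix $\alpha$ with $\|\alpha\|\le C$;
\item[(b)] $\sym(VG^T)=G(I+E)G^T$ for a symmetric matrix $E$ with $\|E\|\le C\varepsilon$;
\item[(c)] for a family of such maps $\mathcal G_s(v)$ that is locally Lipschitz in $(s,v)$, the matrices $V,G$ are locally Lipschitz in $s$, and $\|\dot V\|\le C\|\dot G\|$ almost everywhere.
\end{itemize}
The procedure commutes with orthogonal maps, and $V$ is continuous in $\mathcal G$ for locally uniform convergence.
\end{lemma}

\begin{proof}
The constant $C$ may change from line to line. At level $m=0,\dots,n$ we have $n\times2^m$ matrices $V,G$ and a defect matrix $B$ of the same size. Let $t$ be the $(m+1)$-st largest singular value of $G$, with $t=0$ when $m=n$. We maintain
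\begin{gather}
V=G\alpha,\qquad B=G\beta,\qquad\|\alpha\|+\|\beta\|\le C,\qquad\|B\|\le Ct,\label{eq:inv1}\\
\sym\big((V+B)G^T\big)=G(I+E)G^T,\qquad\|E\|\le C\varepsilon .\label{eq:inv2}
\end{gather}
At level $0$, take $V=0$, $G=B=\mathcal G(0)$, $\alpha=E=0$ and $\beta=1$. At level $n$ we will have $B=0$, which gives (a) and (b).

\emph{The doubling step.} Hats denote the next level. Evaluate $\mathcal G$ at the columns of $V'=V+2B$, obtaining $G'$. Then $D=G'-G$ satisfies $\|D\|\le C\varepsilon t$. Define
\[
\hat V=\begin{pmatrix}V&V'\end{pmatrix},\qquad
\hat G=\begin{pmatrix}G&G'\end{pmatrix},\qquad
\hat\alpha=\begin{pmatrix}\alpha&\alpha+2\beta\\0&0\end{pmatrix},
\]
\[
\Lambda=\begin{pmatrix}I-\alpha-2\beta\\I\end{pmatrix},\qquad
M=\begin{pmatrix}-I\\I\end{pmatrix}\Lambda^T .
\]
Then $\hat V=\hat G\hat\alpha$, $\hat G\Lambda=G+G'-V'$ and $\hat GM=D\Lambda^T$. We also have
\[
\hat V\hat G^T=2(V+B)G^T+V'D^T,\qquad
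\hat G\hat G^T=2GG^T+\sym\big(D(G+G')^T\big).
\]
Combining these identities with \eqref{eq:inv2} gives
\begin{equation}\label{eq:step}
\sym(\hat V\hat G^T)=\hat G\hat G^T+2GEG^T-\hat G(\sym M)\hat G^T .
\end{equation}

If $t>0$, let $\Psi$ be the positive part of the symmetric matrix $I-|\hat G|/t$. If $t=0$, let $\Psi=I$. Put
\[
\hat\beta=\Psi M,\qquad\hat B=\hat G\hat\beta,\qquad
\hat E=\begin{pmatrix}2E&0\\0&0\end{pmatrix}-\sym\big((I-\Psi)M\big).
\]
By \eqref{eq:step}, the identity in \eqref{eq:inv2} holds at the next level. Clearly $\|\hat\alpha\|+\|\hat\beta\|\le C$.

If $t=0$, then $D=0$ and $\hat B=0$, so the remaining bounds hold. If $t>0$, then $(I-\Psi)^2\le\hat G^T\hat G/t^2$, and hence
\[
\|(I-\Psi)M\|\le\|\hat GM\|/t\le C\varepsilon .
\]
Moreover, the $m+1$ largest singular values of $\hat G$ are at least $t$, so $\Psi$ annihilates the corresponding right singular vectors. Thus $\|\hat B\|\le C\hat t$. This proves \eqref{eq:inv1} and \eqref{eq:inv2}. Comparing $\hat G$ with $(G\ \ G)$ also gives
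\begin{equation}\label{eq:t}
\hat t\le\sqrt2\,t+\|D\|\le Ct .
\end{equation}

\emph{Dependence on a parameter.} We prove two statements by induction on the level:
\begin{itemize}
\item[(i)] $V,G,B$ are locally Lipschitz, and $\|\dot V\|+\|\dot B\|\le C\|\dot G\|$;
\item[(ii)] on the open set $\{t>0\}$, the matrices $\alpha,\beta$ are locally Lipschitz, and $\|\dot\alpha\|+\|\dot\beta\|\le C\|\dot G\|/t$.
\end{itemize}
Both are clear at level $0$. In the induction step, the assertions about $\hat V$ and $\hat G$ follow at once from (i). Write $p=\|d\hat G/ds\|$. Singular values, the matrix absolute value \cite{AY} and the positive part are Lipschitz maps. So on $\{t>0\}$ the derivatives of $\Lambda$, $M$, $\Psi$, $\hat\alpha$ and $\hat\beta$ are bounded by $Cp/t$. By \eqref{eq:t}, this gives (ii) at the next level.

On the same set, $\hat B=\widetilde\Psi D\Lambda^T$, where $\widetilde\Psi$ is the positive part of $I-|\hat G^T|/t$. Since $\|D\|\le Ct$ and $\|\dot D\|\le Cp$, the derivative of $\hat B$ there is bounded by $Cp$. As $\|\hat B\|\le Ct$ everywhere, $\hat B$ is locally Lipschitz across $\{t=0\}$, and its derivative vanishes almost everywhere on that set. This gives (i), and hence (c).

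Continuity in $\mathcal G$ follows in the same way: from the formulas where $t>0$, and from $\|\hat B\|\le Ct$ where $t=0$. Orthogonal equivariance is clear from the formulas.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
Assume $L=1$. Constants depend only on $X$.

\emph{Step 1: geometric estimates.} Let $|v|_*$ be the distance from $v\in T_xX$ to the subspace fixed by the holonomy group. Vectors in this subspace extend to parallel fields, so $R$ vanishes whenever one of its arguments lies in it. There are finitely many loops at $x$ whose holonomies $P_j$ have exactly this common fixed subspace. Thus $|v|_*\le C\sum_j|P_jv-v|$. Since $A$ is $1$-Lipschitz, $|P_jA(x)-A(x)|$ is at most the length of the $j$-th loop. By homogeneity, $|A|_*\le C$ on all of $X$.

The curvature tensor of $X$ is parallel, and its curvature operator is nonpositive by the formula $R(a,b)c=-[[a,b],c]$ (see \cite{helgason}). Hence $\omega(a,b)=(-\ip{R(a,b)b}a)^{1/2}$ is a seminorm in each variable, and
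\begin{equation}\label{eq:omega}
|\ip{R(a,b)c}e|\le\omega(a,b)\,\omega(c,e),\qquad\omega(a,b)\le C|a|\,|b|_* .
\end{equation}

If $|u|_*\le1$, the operator $S=-R(\cdot,u)u$ satisfies $0\le S\le C$ and $|S^{1/2}J|=\omega(J,u)$. Equation \eqref{eq:jacobi} becomes $Y''=SY$. Its power series solution has the form $Y(t)=J+t\dot u+Sw(t)$, with $|S^{1/2}w(t)|\le C(\omega(J,u)+|\dot u|)$. Therefore
\begin{align}
|Y(t)-J|&\le C\big(\omega(J,u)+|\dot u|\big),\label{eq:S1}\\
|Y(1)|^2&\le|J|^2+2\ip J{\dot u}+C\big(\omega(J,u)^2+|\dot u|^2\big).\label{eq:S2}
\end{align}
Taking $J=0$ in \eqref{eq:hdot} and \eqref{eq:S1} shows that $u\mapsto A(x,u)$ is $C$-Lipschitz on the convex set $\{|u|_*\le1\}$.

\emph{Step 2: the procedure.} Let $\Pi$ be the projection onto this convex set, and let $\theta>0$ be small. Apply Lemma~\ref{lem:doubling} in $T_xX$ to the $C\theta$-Lipschitz map $\mathcal G(v)=A(x,\Pi(-\theta v))$. Set $u_i=-\theta v_i$. By (a), $|u_i|_*\le C\theta\le1$, so $\Pi$ has no effect and $\mathcal G(v_i)=g_i$.

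Property (a) also gives $|g_i-g_1|\le|u_i|\le C\theta\max_j|g_j|$. Hence $|g_i-g_1|\le C\theta|g_1|$ for small $\theta$, which proves \eqref{eq:disp}.

\emph{Step 3: nonexpansivity.} Let $x(s)$ be a geodesic with unit velocity $J$, and work in a parallel frame. Take $Y_i,k_i,Q_i$ from Lemma~\ref{lem:var}, and put
\[
p^2=\sum_i|\dot g_i|^2,\quad q^2=\sum_i|k_i|^2,\quad\Omega^2=\sum_i\omega(J,g_i)^2,\quad\rho=\max_{i,t}|Y_i(t)-J| .
\]
By (a) and (c), $\omega(J,u_i)\le C\theta\Omega$ and $|\dot u_i|\le C\theta p$. Then \eqref{eq:S1}, \eqref{eq:hdot} and \eqref{eq:omega} give $\rho\le C\theta(\Omega+p)$ and $p\le q+C\theta(\Omega+\rho)$. For small $\theta$ it follows that
\[
\rho\le C\theta(\Omega+q),\qquad p\le C(q+\theta\Omega).
\]

The form $K(v,w)=-\ip{R(J,v)w}J$ is positive semidefinite. Pairing it with (b) gives $\sum_iK(v_i,g_i)\ge(1-C\theta)\Omega^2$. By \eqref{eq:omega}, $\ip{Q_i}J\ge\theta K(v_i,g_i)-C\theta\rho\Omega$. Hence, once $\theta$ is fixed small enough,
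\[
\sum_i\ip{\dot g_i}J\ge q^2-Cq\rho+\theta(1-C\theta)\Omega^2-C\theta\rho\Omega\ge\tfrac12\big(q^2+\theta\Omega^2\big).
\]
Finally, \eqref{eq:S2} yields
\[
\Big|\frac d{ds}F(x(s))\Big|^2\le1-\frac\eta N\big(q^2+\theta\Omega^2\big)+C\eta^2\big(q^2+\Omega^2\big),
\]
which is at most $1$ when $\eta$ is at most a small multiple of $\theta$. Integration along geodesics completes the proof.
\end{proof}

\subsection{The Number of Calls Grows with the Rank}

The number of calls in Theorem~\ref{thm:two} does not depend on the dimension. No such bound is possible in Theorem~\ref{thm:sym}.

\begin{theorem}\label{thm:rank}
Let $X=(\Hy^2)^\ell$ or $X=\mathbb P_{2\ell}$. Every admissible, intrinsic and continuous forward rule on $X$ uses at least $\ell+1$ calls.
\end{theorem}

Both spaces contain a totally geodesic product $Z_\ell=Z_0\times(\Hy^2)^\ell$, up to a scaling of the planes that plays no role. In the first case $Z_0$ is a point. In the second, $Z_\ell$ consists of the block-diagonal matrices with $2\times2$ blocks, and $Z_0=\R^\ell$.

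Fix $o\in\Hy^2$, corresponding to scalar blocks in the matrix case. Let $Z_j\subset Z_\ell$ be the set where the last $\ell-j$ plane coordinates equal $o$, and let $K_j$ be the compact group of isometries of $X$ that fix $Z_j$ pointwise. We use two facts:
\begin{itemize}
\item every isometry of one plane factor of $Z_\ell$ extends to $X$;
\item the fixed point set of $K_j$ is exactly $Z_j$.
\end{itemize}
For matrices, the first follows from congruence by blocks of determinant $\pm1$. The second follows from sign changes of the blocks and orthogonal congruences in the last $\ell-j$ blocks.

Fix a rule as in the theorem. Let $\mathcal S_j$ be the convex set of $K_j$-invariant strict test functions, so that $\mathcal S_{j-1}\subset\mathcal S_j$. If $x\in Z_j$ and $f\in\mathcal S_j$, then all queries and the output lie in $Z_j$, and all returned gradients are tangent to $Z_j$. Consider the statement
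\begin{quote}
$P(j,m)$: for $x\in Z_j$ and $f\in\mathcal S_j$, the output is determined by $x$ and the first $m$ answers.
\end{quote}

\begin{lemma}\label{lem:peel}
For $j,m\ge1$, $P(j,m)$ implies $P(j-1,m-1)$.
\end{lemma}

\begin{proof}
Write $Z_j=Z\times\Hy^2$, with $Z_{j-1}=Z\times\{o\}$. Run the rule from $x=(y_0,o)$ on $f\in\mathcal S_{j-1}$. Denote the first $m$ queries by $(y_i,o)$ and their answers by $(c_i,g_i)$. We may assume that $y_m\ne y_i$ for $1\le i<m$, since otherwise the $m$-th answer repeats an earlier one.

Let $U$ consist of all $(z,c,g,w)$ with $z\in\Hy^2$, $c\in\R$, $g\in T_{y_m}Z$, $w\in T_z\Hy^2$ and
\[
|c-c_m|+|g-g_m|+|w|<\varepsilon_0 .
\]
For small $\varepsilon_0$, each element of $U$ is realized by a member of $\mathcal S_j$, in the following sense. The run from $(y_0,z)$ queries the points $(y_i,z)$, receives $(c_i,g_i)$ for $i<m$, and then receives $(c,g+w)$. For $z=o$, perturb $f$ near $(y_m,o)$ and average over $K_j$. For other $z$, apply an isometry of the plane.

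By $P(j,m)$, the output is a function $\Theta:U\to Z\times\Hy^2$. It commutes with the isometries of the plane.

\emph{Step 1: a Lipschitz property.} Let $\gamma$ be a unit-speed geodesic of $\Hy^2$. We claim that $\Theta$ is $1$-Lipschitz in $s$ along every smooth curve $(\gamma(s),c(s),g(s),w(s))$ in $U$ with
\begin{equation}\label{eq:curve}
\dot c=\ip w{\dot\gamma},\qquad|\dot g|^2+|\dot w|^2<L\ip{\dot w}{\dot\gamma}.
\end{equation}
Let $f_s\in\mathcal S_j$ realize the data at $s$, and fix $s_0$. Lemma~\ref{lem:jets} gives a function $\varphi_m$ near $(y_m,\gamma(s_0))$ that produces the $m$-th answer for all $s$ near $s_0$.

For $i<m$ with $g_i\ne0$, the rays from the points $(y_i,z)$ in the direction $-g_i$ are all asymptotic. Their Busemann function $b_i$ is smooth and satisfies $0\le\Hess b_i\le\sqrt\kappa$. On $\{y_i\}\times\Hy^2$ its gradient is $g_i/|g_i|$, so we may normalize it to vanish there. Put $\varphi_i=c_i+|g_i|b_i$, or $\varphi_i=c_i$ if $g_i=0$. Then $0\le\Hess\varphi_i<L$, because $\sqrt\kappa\,|g_i|<L$.

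Apply Lemma~\ref{lem:glue} to $f_{s_0}$ and the $\varphi_i$, and average over $K_j$. Averaging preserves values on $Z_j$ and gradients tangent to $Z_j$. We obtain one invariant test function $\bar f$ that gives the same first $m$ answers as $f_s$, for every $s$ near $s_0$. These answers are shared by $(1-t)\bar f+tf_s$, which lies in $\mathcal S_j$ for $t\in(0,1]$. Letting $t\to0$ and using continuity of the rule, we see that $F_{\bar f}(y_0,\gamma(s))$ is the value of $\Theta$ at $s$. Since $F_{\bar f}$ is nonexpansive, the claim follows.

\emph{Step 2: the plane coordinate of $\Theta(z,c,g,w)$ is $z$.} For $w=0$ this follows from rotation about $z$. For $w\neq0$, reflection shows that this coordinate, say $z'$, lies on the geodesic through $z$ tangent to $w$.

Take $\gamma$ with $\gamma(0)=z$ and $\dot\gamma(0)\perp w$, and extend $w$ along it by parallel transport. For small $\varepsilon>0$, the curve
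\[
\big(\gamma(s),\ c+\tfrac12\varepsilon s^2,\ g,\ w+\varepsilon s\dot\gamma\big),\qquad0\le s\le1,
\]
lies in $U$ and satisfies \eqref{eq:curve}. By Step 1 and reflection at $s=1$, the point $z'$ is within distance $1$ of the geodesic through $\gamma(1)$ tangent to $w+\varepsilon\dot\gamma$. Let $\varepsilon\to0$. In the hyperbolic plane, the perpendiculars to $\gamma$ at $\gamma(0)$ and $\gamma(1)$ are at distance $1$, attained only at these two points. Hence $z'=z$.

\emph{Step 3: the $m$-th answer is irrelevant.} Along a curve satisfying \eqref{eq:curve}, the plane coordinate of $\Theta$ moves along a geodesic at unit speed. By Step 1, the $Z$-coordinate is therefore constant.

Take $\gamma(0)=o$, a small $s_1>0$, and a smooth function $\beta$ supported in $(0,s_1)$ with integral $1$. For $(c,g)$ close to $(c_m,g_m)$, put $a(s)=Ls/2+(c_m-c)\beta(s)$ and consider
\[
\Big(\gamma(s),\ c+\int_0^sa,\ g+\frac s{s_1}(g_m-g),\ a(s)\dot\gamma(s)\Big),\qquad0\le s\le s_1 .
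\]
This curve lies in $U$ and satisfies \eqref{eq:curve}. It starts at $(o,c,g,0)$, and its endpoint does not depend on $(c,g)$. So $\Theta(o,c,g,0)$ is constant near $(c_m,g_m)$.

The $m$-th answers given by members of $\mathcal S_{j-1}$ with the prescribed first $m-1$ answers form a convex set. We have shown that the output is locally constant on this set, so it is constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
If the rule uses at most $\ell$ calls, then $P(\ell,\ell)$ holds. Lemma~\ref{lem:peel} gives $P(1,1)$ and $P(0,0)$.

If $\dim Z_0>0$, take the functions \eqref{eq:radial} centered at two different points $x,x'\in Z_0$. By $P(0,0)$ they have the same output at $x$, although $x$ minimizes only one of them.

If $Z_0=\{o\}$, apply Step 2 above with $j=m=1$. It gives a test function with $F_f(o)=o$ and $\nabla f(o)\neq0$. Both cases contradict admissibility.
\end{proof}

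\section{Explicit Hyperbolic HalpernGD and HalpernSGD}\label{sec:opt}

Let $X$ be pinched or symmetric, and write $F_{f,\eta}$ for the operator of Theorem~\ref{thm:two} or Theorem~\ref{thm:sym}, with parameters in the stated range. On $\Hy^n$ one may take $\theta=1/(10L)$ and $\eta=1/(100L)$ in every dimension. We can now remove the proximal subproblem from the optimizer of \cite{FC}.

\begin{corollary}\label{cor:halpern}
Let $f\in\FL$ have a minimizer, let $\alpha_k=\min\{2/k,1\}$, and define
\[
x_k=\alpha_kx_0\oplus(1-\alpha_k)F_{f,\eta}(x_{k-1}),\qquad k\ge1.
\]
Then $x_k$ converges to the minimizer $x^*$ nearest to $x_0$, and
\[
|\nabla f(x_k)|\le\frac{9\,d(x_0,x^*)}{\eta\,(k+1)} .
\]
\end{corollary}

\begin{proof}
Let $T$ be any nonexpansive map of a complete $CAT(0)$ space that has a fixed point. With these weights, its Halpern iterates converge to the projection $x^*$ of $x_0$ onto $\Fix T$ \cite{saejung}. They satisfy $d(x_k,Tx_k)\le8\,d(x_0,x^*)/(k+1)$ by \cite[Section 4.2]{FC}. Take $T=F_{f,\eta}$ and use \eqref{eq:disp}.
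\end{proof}

We do not claim that this rate improves on gradient descent. The gain is that results about nonexpansive maps, such as selection of the nearest minimizer, now apply to an explicit method. In the same way, any composition of the maps $F_{f,\eta}$, with arbitrary potentials in $\FL$, is a $1$-Lipschitz network of the kind sought in \cite{murari}.

\subsection{Stability of the stochastic optimizer}

Let $f_1,\dots,f_m\in\FL$ be $G$-Lipschitz losses. On a pinched manifold one can always take $G=5L$. Fix $x_0$, weights $\alpha_k\in[0,1]$ and step sizes $\eta_k$ in the allowed range. Draw indices $i_k$ independently and uniformly, and set
\begin{equation}\label{eq:sgd}
x_k=\alpha_kx_0\oplus(1-\alpha_k)F_{f_{i_k},\eta_k}(x_{k-1}).
\end{equation}
The argument of Hardt, Recht and Singer \cite{HRS} now applies.

\begin{corollary}\label{cor:stable}
Run \eqref{eq:sgd}, with the same indices, on two samples that differ in one loss. The two outputs after $T$ steps satisfy
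\[
\mathbb E\,d(x_T,x_T')\le\Delta_T:=\frac{2.4\,G}{m}\sum_{k=1}^T\eta_k\prod_{j=k}^T(1-\alpha_j).
\]
For independent, identically distributed and integrable losses, the expected population risk and the expected empirical risk of $x_T$ differ by at most $G\Delta_T$.
\end{corollary}

\begin{proof}
When both runs use the same loss, the forward step does not increase their distance. With probability $1/m$ they use different losses, and by \eqref{eq:disp} the distance then grows by at most $2.4\,G\eta_k$. Convexity of the metric gives
\[
\mathbb E\,d(x_k,x_k')\le(1-\alpha_k)\big(\mathbb E\,d(x_{k-1},x_{k-1}')+2.4\,G\eta_k/m\big),
\]
and the first claim follows by induction.

Let $x_T^{(i)}$ be the output when $f_i$ is replaced by an independent copy. By exchangeability, the expected gap between the risks equals $\frac1m\sum_i\mathbb E\big[f_i(x_T^{(i)})-f_i(x_T)\big]$. Its absolute value is at most $G\Delta_T$.
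\end{proof}

For $\alpha_k=0$ this is the Euclidean bound of \cite{HRS}, with the constant $2$ replaced by $2.4$. It contains no diameter and no factor exponential in $T$, and the curvature enters only through the allowed step sizes.

\section{Conclusion and Future Work}\label{sec:end}

Nonexpansive optimization steps in pinched negative curvature can be explicit, and they cost exactly one more oracle call than in Euclidean space. Explicit steps also exist on every symmetric Hadamard manifold. For intrinsic continuous rules, however, their cost cannot be bounded independently of the rank.

Three questions remain. First, the bounds $\ell+1$ and $2^n$ in higher rank are far apart, and the construction behind the upper bound is impractical in large dimension. Second, we have not optimized the step sizes in Theorem~\ref{thm:two}, and we do not know the hyperbolic counterpart of the threshold $2/L$. Third, our proofs compare curvature along different geodesics through pinching or through symmetry. We do not know whether finitely many calls suffice on every Hadamard manifold of bounded curvature.

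\end{document}
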